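# How Well Can a Given Dataset Solve a Two-Player Zero-Sum Markov Game?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui and Du asked which datasets allow an offline zero-sum Markov game to be solved, and gave a worst-case answer: unilateral concentration. We give an answer for each game and each allocation of samples. It is the *value spread*, the range of the game value over perturbations whose statistical cost can be shared among the actions at one unit each. Without any coverage assumption, a polynomial-time algorithm returns a strategy pair and a Bellman certificate that bounds its duality gap by the spread. No learner can certify a smaller gap across these perturbations, even if it is told the unperturbed game. The two bounds differ only by logarithmic factors in the sample sizes and the error. Where equilibria are mixed, the lower bound holds for the duality gap itself. We also obtain an exact criterion for solvability and recover the minimax rate. On explicit games, the algorithm needs polynomially fewer samples than pessimistic value iteration.

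## 1 Introduction

In offline multi-agent reinforcement learning, an equilibrium must be computed from a fixed record of past play. Cui and Du (2022a) showed that covering a Nash equilibrium (NE) of a zero-sum Markov game is not enough, whereas covering all unilateral deviations from it is. Yan et al. (2024) then determined the worst-case sample complexity under this assumption.

These results describe the hardest game in a class. A particular game can be solvable although no NE satisfies unilateral concentration. When the assumption does hold, the worst-case rate can be far from the accuracy that the data support. We therefore ask:

> *Given a game and the number of samples of each state and action pair, how accurately can the game be solved, and does one efficient algorithm always reach this accuracy?*

Two standard approaches suggest themselves. Two-point lower bounds perturb the game by one unit of statistical distance *in total*. Pointwise bonuses guard against one unit *per entry*. In an $A\times A$ game with about $N$ samples per entry, the resulting scales can be $1/(A\sqrt N)$ and $1/\sqrt N$, while the true accuracy is $1/\sqrt{AN}$. We show that the correct budget is one unit *per action*.

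### 1.1 Main Contributions

- First, we define the value spread $\mathrm{Sp}(M,N)$ of a game $M$ with sample counts $N$ and prove that it is a local minimax lower bound. For every game, the bound applies to learners that support their output with Bellman inequalities, as pessimistic value iteration does. Where equilibria are mixed, it applies to all learners.

- Second, we give a polynomial-time algorithm that attains the spread on every instance. Up to an arbitrarily small additive term, the best certifiable gap $R(M,N)$ satisfies
$$\frac{\mathrm{Sp}(M,N)}{\mathrm{polylog}}\ \le\ R(M,N)\ \le\ \mathrm{Sp}\Big(M,\Big\lfloor \frac{N}{\mathrm{polylog}}\Big\rfloor\Big).$$
No polynomial factor in the number of states, the number of actions or the horizon is lost. There is no burn-in, uniqueness or coverage condition.

- Third, we show that a game is solvable exactly when the covered entries determine its value, provided their mean rewards are not at the ends of the reward range. The same algorithm recovers the minimax rate under unilateral concentration and saves a factor of order $A$ in samples on explicit games.

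**Main Techniques.** A bonus that is valid for all mixed strategies pays for the dimension of the simplex. We avoid such bonuses by running self-play and rationing the data: the $k$-th use of an action reveals fresh samples with probability proportional to $1/k$. The accumulated noise then depends on the *average* strategies, however erratic the iterates are. Each run either finds a safe strategy or exhibits a nearby game of low value. For the lower bound, we show that an informed opponent can imitate a systematic change of the game by reweighting a mixed strategy.

### 1.2 Related Work

**Offline zero-sum Markov games.** Unilateral coverage is due to Cui and Du (2022a) and Zhong et al. (2022). Cui and Du (2022b) and Yan et al. (2024) reduced the action dependence from $AB$ to $A+B$, the latter with a matching minimax lower bound in the discounted setting. Closest to our question, Zhang, Bai and Jiang (2023) observed that unilateral coverage can be relaxed on particular instances. They proved an adaptive upper bound, without an instance-wise lower bound. Recent work on regularized games still assumes unilateral coverage (Chen et al., 2026).

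**Instance-dependent bounds.** For a single agent, Yin and Wang (2021) give instance-dependent offline bounds, and Xiao et al. (2021) rule out optimality against all algorithms at each single instance. We use the local minimax viewpoint of Donoho and Liu (1991) and Cai and Low (2015). Policy certificates were studied by Dann et al. (2019). For adaptively sampled matrix games, Maiti, Jamieson and Ratliff (2023) treat two columns. Jiang and Zhang (2026) bound the bias of an equilibrium estimate in terms of instance-dependent constants.

**Tools.** Drawing actions from one potential shared by both players comes from Grigoriadis and Khachiyan (1995). The linear weight update and the mixture of learning rates come from Cesa-Bianchi, Mansour and Stoltz (2007) and Koolen and van Erven (2015). We also use soft truncation (Catoni, 2012) and betting martingales (Waudby-Smith and Ramdas, 2024). The informed opponent is inspired by the splitting technique of Aumann and Maschler (1995).

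## 2 Preliminaries

### 2.1 Two-Player Zero-Sum Markov Game

A game has $S$ states, horizon $H$ and initial state $s_1$. The max player has $A$ actions and the min player has $B$. An *entry* is a tuple $e=(h,s,a,b)$. The game $M$ assigns to each entry a distribution $K_e$ of the outcome $(r,s')$, with reward $r\in[0,1]$. We write $K_e[r+V]$ for the mean of $r+V(s')$. At each $(h,s)$, we call $a$ a row and $b$ a column.

For Markov strategies $\mu,\nu$, let $V^{\mu,\nu}(M)$ be the expected total reward from $s_1$. Set $V^{\mu,*}=\min_\nu V^{\mu,\nu}$ and $V^{*,\nu}=\max_\mu V^{\mu,\nu}$. The value of the game is $V^*(M)$, and $\mathrm{Gap}(\mu,\nu)=V^{*,\nu}-V^{\mu,*}$.

**Definition 2.1 (Certificate).** A tuple $(\mu,\nu,\underline V,\overline V)$ with $\underline V_{H+1}=\overline V_{H+1}=0$ is a certificate for $M$ if, for all $h,s,a,b$,
$$\underline V_h(s)\le\sum_{a'}\mu_h(a'|s)K_{h,s,a',b}[r+\underline V_{h+1}],\tag{1}$$
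$$\overline V_h(s)\ge\sum_{b'}\nu_h(b'|s)K_{h,s,a,b'}[r+\overline V_{h+1}].\tag{2}$$
Its *width* is $\overline V_1(s_1)-\underline V_1(s_1)$.

Backward induction gives $\underline V_1(s_1)\le V^{\mu,*}\le V^*\le V^{*,\nu}\le\overline V_1(s_1)$, so the width bounds the gap. Conversely, best-response values give every pair a certificate whose width equals its gap. Pessimistic Nash Value Iteration (PNVI; Cui and Du, 2022a) outputs a certificate with high probability. For $H=1$, a narrow certificate is simply an approximate NE together with an estimate of the value.

### 2.2 Offline Data and the Value Spread

The dataset contains $N_e\ge0$ samples from each $K_e$, all independent. The counts are arbitrary. Section 4.2 treats trajectories.

Let $D(K,K')=\int(\sqrt{dK}-\sqrt{dK'})^2\in[0,2]$ be the squared Hellinger distance. We call $N_eD(K_e,K'_e)$ the *cost* of changing $K_e$ to $K'_e$.

**Definition 2.2 (Value spread).** The neighborhood $\mathcal N(M,N)$ consists of the games $M'$ such that at each $(h,s)$ there are nonnegative matrices $\alpha,\beta$ with
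$$N_eD(K_e,K'_e)\le\alpha_{ab}+\beta_{ab},\qquad \max_a\sum_b\alpha_{ab}\le1,\qquad \max_b\sum_a\beta_{ab}\le1 .$$
The value spread is
$$\mathrm{Sp}(M,N)=\sup_{M'\in\mathcal N(M,N)}V^*(M')-\inf_{M'\in\mathcal N(M,N)}V^*(M').$$

Thus each action has one unit to spend on the entries in which it takes part. Unsampled entries can be changed freely. The spread is nonincreasing in $N$.

**Notations.** Fix $\eta,\delta\in(0,1)$ and an integer $\bar N\ge\max(1,\max_eN_e)$. Put $\iota=c_1\log(2HSAB\bar N/(\eta\delta))$ for a large absolute constant $c_1$. The symbols $c$, $C$ and $O(\cdot)$ involve only absolute constants, and $\widetilde O$ also hides logarithms.

## 3 Impossibility Results

In this section the learner may be randomized and may know $M$. Only the neighbor that generates the data is unknown.

**Theorem 3.1.** Fix any $M$ and $N$. Suppose that on every game in $\mathcal N(M,N)$ a learner returns a certificate of width at most $w$ with probability at least $0.9$. Then
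$$w\ge c\,(\mathrm{Sp}(M,N)-\eta)/\iota^2 .$$

A learner that returns only strategies can do better on some games. For example, it can recognize a strict pure saddle point without knowing its value accurately. Mixing removes this advantage.

For a set $\mathcal X$ of pairs $(h,s)$, let $\mathcal N_{\mathcal X}$ consist of the neighbors that agree with $M$ outside $\mathcal X$. Let $\mathrm{Sp}_{\mathcal X}$ be the spread over $\mathcal N_{\mathcal X}$.

**Theorem 3.2.** Consider any learner that returns a strategy pair.

(a) Suppose each game in $\mathcal N_{\mathcal X}$ has an NE in which no action has probability above $1-\kappa$ at any $(h,s)\in\mathcal X$, where $0<\kappa<1$. Then on some game in $\mathcal N_{\mathcal X}$,
$$\mathbb E\,\mathrm{Gap}\ge c\kappa^2(\mathrm{Sp}_{\mathcal X}-\eta)/\iota^2 .$$

(b) Take any $M$, list every action twice, and give each copy of entry $e$ its own $N_e$ samples. On some neighbor of this game, $\mathbb E\,\mathrm{Gap}\ge c\,(\mathrm{Sp}(M,2N)-\eta)/\iota^2$.

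*Proof of Theorems 3.1 and 3.2.* Write $\mathrm{Sp}$ for the relevant spread and assume it exceeds $\eta$. For Theorem 3.1, put $\kappa=1$.

**Step 1: reduction to columns.** Choose a neighbor $M'$ with $|V^*(M')-V^*(M)|\ge\mathrm{Sp}/3$. Let $M''$ agree with $M'$ where $\alpha_{ab}\ge\beta_{ab}$, and with $M$ elsewhere. Moving from $M$ to $M''$ costs at most 2 per row. Moving from $M''$ to $M'$ costs at most 2 per column.

One of these moves changes the value by at least $\mathrm{Sp}/6$. If necessary, exchange the players and replace $r$ by $1-r$. We obtain games $M^0,M^1$ such that, for every column $j=(h,s,b)$,
$$V^*(M^0)-V^*(M^1)\ge\mathrm{Sp}/6,\qquad \sum_aN_eD(K_e^0,K_e^1)\le2.\tag{3}$$

For $z=(z_j)$ with coordinates in $[0,1]$, let $M^z$ use $(1-z_j)K_e^0+z_jK_e^1$ in column $j$. Each of these distributions is a mixture of those of $M$ and $M'$. Since $D$ is convex, $M^z$ is a neighbor.

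**Step 2: a prior that the data barely change.** Let $\gamma=c\kappa/\iota$. For $p\in(0,1)$, put $\Delta_p=\gamma p(1-p)$ and draw $z_j=p+\Delta_p\zeta_j$ with independent uniform signs $\zeta_j$. The signs remain independent under the posterior. Call the data *good* if all their posterior means satisfy $|\bar\zeta_j|\le\kappa/8$. We claim that this has probability at least $0.99$.

For one entry, let $k^0,k^1$ be densities and let $k^p=(1-p)k^0+pk^1$. The two possible densities are $(1\pm\xi)k^p$, where $\xi=\Delta_p(k^1-k^0)/k^p$. Since $k^p\ge p(1-p)(k^0+k^1)$,
$$|\xi|\le\gamma,\qquad\int\xi^2k^p\le\frac{\gamma^2}4\int\frac{(k^1-k^0)^2}{k^0+k^1}\le\frac{\gamma^2}2D(K_e^0,K_e^1).$$

The log-likelihood ratio $U_j$ of a column is a sum of independent terms $\log\frac{1+\xi}{1-\xi}$, each at most $3|\xi|$ in absolute value. Under either sign, the absolute mean of a term is a KL divergence. It is at most the corresponding $\chi^2$ divergence, hence at most $8\int\xi^2k^p$.

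By (3), $U_j$ has mean and variance $O(\gamma^2)$. Bernstein's inequality gives $|U_j|\le C\gamma\iota$ with probability at least $1-2e^{-\iota}$. Since $\bar\zeta_j=\tanh(U_j/2)$, a union bound proves the claim.

**Step 3: chaining.** Define
$$\mathrm{Box}(p,q)=\{z:\max_j|z_j-p|\le q\Delta_p\},\qquad F(p,q)=\min_{z\in\mathrm{Box}(p,q)}V^*(M^z).$$
Let $q\le1/2$. If $|p'-p|\le q\Delta_p/2$, then $\Delta_{p'}\le\frac32\Delta_p$, so $\mathrm{Box}(p',q)\subseteq\mathrm{Box}(p,2q)$. Hence
$$F(p,q)-F(p',q)\le F(p,q)-F(p,2q).$$

We can move from $p_0=\eta/(24H^2)$ to $1-p_0$ in $O(\iota/(q\gamma))$ such steps. By coupling, changing every $K_e$ by at most $2p_0$ in total variation changes the value by at most $2H^2p_0$. Thus (3) gives $F(p_0,q)-F(1-p_0,q)\ge(\mathrm{Sp}-\eta)/6$. Some $p$ therefore satisfies
$$F(p,q)-F(p,2q)\ge cq\kappa(\mathrm{Sp}-\eta)/\iota^2.\tag{4}$$

**Step 4: certificates.** Take $q=1/2$ and the prior at this $p$. There are good data and an output for which the posterior probability of success is at least $0.89$. Fix them.

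Inequality (1) for column $j$ depends only on $z_j$, and each value of $z_j$ has posterior probability at least $7/16>0.11$. So (1) holds at both values, and therefore throughout $\mathrm{Box}(p,1)$. This gives $\underline V_1(s_1)\le F(p,1)$.

The inequalities (2) are affine in $z$, so they hold at the posterior mean of $z$ given success. This point lies in $\mathrm{Box}(p,1/2)$, because $(1/8+0.11)/0.89<1/2$. Thus $\overline V_1(s_1)\ge F(p,1/2)$, and (4) proves Theorem 3.1.

**Step 5: the duality gap.** Take $q=\kappa/8$ and the corresponding $p$ from (4). Fix good data and the output $(\hat\mu,\hat\nu)$. Expectations below are under the posterior, and $\bar z=\mathbb Ez$.

The expected reward of a strategy pair is affine in the one-step law at each time $h$, and different times are independent. Therefore
$$\mathbb E\,V^{*,\hat\nu}(M^z)\ge V^{*,\hat\nu}(M^{\bar z})\ge F(p,q).$$

Let $z'$, with $z'_j=p+\Delta_p\zeta'_j$, attain $F(p,2q)$. Let $\nu'$ be the min player's NE strategy in $M^{z'}$ supplied by the hypothesis. At each $(h,s)\in\mathcal X$, set
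$$u_b=\frac{(\zeta'_b-\bar\zeta_b)(\zeta_b-\bar\zeta_b)}{(1-\nu'_b)(1-\bar\zeta_b^2)},\qquad \nu^\zeta_b=\nu'_b\Big(1+u_b-\sum_{b'}\nu'_{b'}u_{b'}\Big).$$
Elsewhere let $\nu^\zeta=\nu'$. Since $|u_b|\le3/7$, this is a strategy.

Independence gives $\mathbb E\nu^\zeta_b=\nu'_b$ and $\mathbb E[\nu_b^\zeta\zeta_b]=\nu'_b\zeta'_b$. So the mean one-step law of $(\hat\mu,\nu^\zeta)$ in $M^z$ equals the one-step law of $(\hat\mu,\nu')$ in $M^{z'}$. Using independence across times again,
$$\mathbb E\,V^{\hat\mu,*}(M^z)\le \mathbb E\,V^{\hat\mu,\nu^\zeta}(M^z)=V^{\hat\mu,\nu'}(M^{z'})\le F(p,2q).$$
The gap is nonnegative and the data are good with probability at least $0.99$. Hence (4) proves (a).

For (b), perform Step 1 for $(M,2N)$ and then duplicate the actions. Condition (3) still holds, and halving $\alpha,\beta$ shows that all mixtures are neighbors. Run the other steps with $\kappa=1/2$ and with $\mathcal X$ containing all pairs.

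Step 5 needs only a point $z'$ in the box and a suitably mixed $\nu'$ with $V^{*,\nu'}(M^{z'})\le F(p,2q)$. Start with a minimizer and any optimal $\nu'$. For each played pair of twin columns, give both their $\nu'$-weighted average coordinate and divide their probability equally. The max player's decision problem is unchanged, and no probability exceeds $1/2$. ∎

## 4 Provably Efficient Algorithm for Every Dataset

### 4.1 Self-Play with Rationed Samples

We describe the computation of $(\mu,\underline V)$. Exchanging the players and replacing $r$ by $1-r$ gives $\nu$ and $H-h+1-\overline V_h$. For a large absolute constant $c_2$, set
$$\epsilon=\frac\eta{6H},\quad \ell=4000\iota,\quad \tau=\Big\lceil\frac{c_2\iota H(A+B)\bar N}{\epsilon}\Big\rceil,\quad T=\tau^2,$$
$$\Lambda=\Big\{\frac{2^{-i}}{16H\tau}:0\le i\le\lceil2\log_2T\rceil\Big\},\qquad f_\omega(z)=\frac z{1+\omega z}.$$
We choose $c_1$ after $c_2$, so that $10\log T\le\iota$.

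> **Algorithm 1.** Set $\underline V_{H+1}=0$. For $h=H,\dots,1$ and each $s$:
>
> 1. Convert each sample at $(h,s)$ to $Y=r+\underline V_{h+1}(s')-\min\underline V_{h+1}\in[0,H]$.
> 2. Run Test$(u)$ for every multiple $u$ of $\epsilon$ in $[0,H]$, each time on the same samples.
> 3. For the largest accepted $u$, let $\mu_h(\cdot|s)$ be the returned strategy and set $v=(u-\epsilon)_+$. If none is accepted, take any strategy and $v=0$.
> 4. Set $\underline V_h(s)=\min\{v+\min\underline V_{h+1},\,H-h+1\}$.

To describe the test, fix $(h,s)$. Call an entry *thin* if $N_{ab}<84\iota\ell$. For a thin entry, use no data and set $n_{ab}=1$, $m_{ab}=0$ and $Z\equiv0$. For any other entry, set $n_{ab}=N_{ab}/(6\iota)$ and let $m_{ab}$ be a median of the first $\lfloor N_{ab}/2\rfloor$ values of $Y$. The remaining samples supply fresh copies of $Z=Y-m_{ab}$.

The test keeps counters $x(a),y(b)$ and scales $\sigma(b)$. They determine $\omega_{ab}=x(a)/(n_{ab}\sigma(b))$. To *query* $(a,b)$ with counter $k$, draw $I\sim\mathrm{Bernoulli}(n_{ab}/k)$ and reveal a fresh $Z$ only if $I=1$. For each row $j$, the query returns
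$$G_{abj}=g_{abj}+I\,\frac{k}{n_{ab}}f_{\omega_{ab}}(Z),\qquad g_{abj}=m_{ab}-u-\mathbf 1\{a=j\}\frac{\ell m_{ab}}{n_{ab}}.\tag{5}$$
The mean of $G_{abj}$ does not depend on $k$. The map $f_\omega$ is pessimistic about variance. The last term of $g_{abj}$ lets the min player suspect a rare bad outcome in one row $j$.

> **Test$(u)$.** Set all counters to $\bar N$ and all scales to $H\tau$. Give each column a tally, initially 0. Open a *row account* $(a,\lambda)$ and a *column account* $(b,j,\lambda)$ for all $a,b,j$ and $\lambda\in\Lambda$, each with wealth $W=1$.
>
> A row account is active while $\lambda y(b)m_{ab}/n_{ab}\le1/32$ for all $b$. A column account is active while $\lambda\sigma(b)\le1/16$.
>
> In each of $T$ rounds, draw one active account with probability proportional to $\lambda W$.
>
> - **Row round** (the account belongs to row $a$). For every $b$, query $(a,b)$ with counter $x(a)$. Multiply the wealth of each active $(b,j,\lambda)$ by $1-\lambda G_{abj}$, and add $I\min(\omega_{ab}^2Z^2,1)$ to the tally of $b$. Then increase $x(a)$ by 1. For each $b$ whose tally is at least $\ell$, or for which now $\omega_{ab}m_{ab}>1/32$, double $\sigma(b)$ and reset its tally.
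> - **Column round** (the account belongs to $(b,j)$). For every $a$, query $(a,b)$ with counter $y(b)$. Multiply the wealth of each active $(a,\lambda)$ by $1+\lambda G_{abj}$. Then increase $y(b)$ by 1.
>
> If at least $T/2$ rounds were row rounds, accept and return the empirical distribution of their rows. Otherwise, or if fresh samples run out, reject.

**Theorem 4.1.** There is $L=C\iota^3$ such that, for every $M$ and $N$, with probability at least $1-\delta$ Algorithm 1 returns a certificate of width at most
$$\mathrm{Sp}(M,\lfloor N/L\rfloor)+\eta .$$
The number of arithmetic operations is polynomial in $H,S,A,B,\bar N,1/\eta$ and $\log(1/\delta)$.

*Proof Sketch.* The expected gains of row and column accounts cancel, so no account becomes rich. For column accounts, this shows that an accepted strategy earns at least $u-\epsilon$ against every column. After a rejection, the row accounts show that no row earns more than $u+\epsilon$ against the average column in a suitably perturbed game. The columns pay for the pessimism in (5), and the rows pay for their own estimation error. The perturbed game is therefore a neighbor. Appendix A gives the full proof. ∎

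Let $R(M,N)$ be the infimum of the widths that a learner can certify with probability at least $0.9$ on every game in $\mathcal N(M,N)$.

**Corollary 4.2.** Take $\delta=0.1$. For every $M$ and $N$,
$$c\,(\mathrm{Sp}(M,N)-\eta)/\iota^2\le R(M,N)\le\mathrm{Sp}(M,\lfloor N/(4L)\rfloor)+\eta .$$
Algorithm 1 attains the upper bound without knowing $M$.

*Proof.* We have $D(K,K'')\le2D(K,K')+2D(K',K'')$. So $\mathcal N(M',\lfloor N/L\rfloor)\subseteq\mathcal N(M,\lfloor N/(4L)\rfloor)$ whenever $M'\in\mathcal N(M,N)$. Apply Theorems 3.1 and 4.1. ∎

### 4.2 Exact Solvability and Sample Complexity Bounds

The next three results concern the duality gap itself. Their proofs are in Appendix B.

Let $\mathcal C$ be a set of covered entries. A *completion* is a game that agrees with $M$ on $\mathcal C$. Call $(M,\mathcal C)$ *solvable* if some learner, given $n$ samples of each covered entry, has gap tending to zero in probability on every completion as $n\to\infty$.

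**Theorem 4.3.** Suppose $AB\ge2$ and the mean rewards on $\mathcal C$ lie in $(0,1)$. Then $(M,\mathcal C)$ is solvable if and only if all completions have the same value.

For example, take the matrix with rows $(0.9,0.6)$, $(0.6,0.9)$ and $(0.1,\,?)$, where the last entry is uncovered. Every completion has value $0.75$, so the game is solvable. Every NE mixes both columns, so unilateral concentration fails. The necessity of that assumption is thus a worst-case statement only.

Now suppose the data are $n$ independent trajectories of an unknown policy $\rho$. Let $d_e^\pi$ be the probability that $\pi$ visits $e$.

**Theorem 4.4.** After subsampling, and with $\bar N=n$, Algorithm 1 has gap at most $\mathrm{Sp}(M,\lfloor nd^\rho/(32L)\rfloor)+\eta$ with probability at least $1-2\delta$. Suppose moreover that for some NE $(\mu^*,\nu^*)$, all entries $e$, and all $\pi$ of the form $(\mu^*,\nu)$ or $(\mu,\nu^*)$,
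$$\min\{d_e^\pi,\,1/(S(A+B))\}\le C^*d_e^\rho .$$
Then, with $\eta=1/n$, this bound is $\widetilde O\big(\sqrt{C^*S(A+B)H^3/n}\big)$ for every $n\ge2$.

The hypothesis is the clipped form of unilateral concentration, and the conclusion is the finite-horizon form of the rate of Yan et al. (2024). On individual games the spread can be much smaller.

**Proposition 4.5.** Let $H=S=1$ and let $A=B$ be even. Let rewards be Bernoulli with means $\frac14+\frac12\mathbf 1\{a=b\}$. Give half of the columns $N_0$ samples per entry and the other half $4N_0$, where $N_0\ge CA^2L$. Then the local minimax duality gap is $(AN_0)^{-1/2}$ up to logarithmic factors, and Algorithm 1 attains it for $\eta\le c(AN_0)^{-1/2}$. PNVI with empirical mean rewards has gap at least $N_0^{-1/2}/4$ with probability at least $1-\delta$.

## 5 Conclusion

The accuracy that a dataset can certify is governed by how far the game value moves when every action may hide one unit of statistical distance. One efficient algorithm reaches this accuracy on all tabular zero-sum Markov games.

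Two questions remain open. For learners that give no certificate, we have not determined the finite-sample gap when equilibria are nearly pure at some states. Also, our lower bounds treat the counts as fixed, and a known behavior policy might help when most entries are unobserved.

## A Proofs in Section 4.1

Fix $(h,s,u)$ and condition on $\underline V_{h+1}$, which is independent of the samples at time $h$. Let $o$ be an outcome with reward 0 whose next state minimizes $\underline V_{h+1}$, so that $Y(o)=0$.

Replace the distribution of each thin entry by the point mass $\delta_o$. This only lowers means. It has no cost under $\lfloor N/L\rfloor$, since $L\ge84\iota\ell$. For the analysis, extend each supply of fresh samples to an infinite i.i.d. sequence. Write
$$Q_{ab}=\mathbb EY,\qquad\varphi(z)=\frac z{1+z},\qquad\chi_{ab}(\omega)=\mathbb E\min(\omega^2Z^2,1).$$

A subscript $t$ denotes the value in round $t$, and $\mathbb E_t$ conditions on the past and on the account drawn. We omit entry subscripts when the entry is clear. In a row round with row $a$, the tally of $b$ has expected increment
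$$c_t(b)=\frac{n_{ab}}{x_t(a)}\chi_{ab}(\omega_{ab,t}).$$

The following facts hold deterministically.

- We have $|g_{abj}|\le H$ and $Z\ge-m_{ab}$. The doubling rule keeps $\omega_{ab}m_{ab}\le1/32$.
- Consequently, every wealth multiplier $1+X_t$ has $X_t\ge-1/8$. For column accounts, $|X_t|\le1/8$. We put $X_t=0$ when an account is not updated.
- Counters are at most $2T$, so a scale above $64HT^{3/2}$ never doubles. Hence $1/(16\sigma(b))\in\Lambda$ throughout, and each scale takes at most $|\Lambda|\le\iota$ values. The accounts with the smallest $\lambda$ are always active.

**Lemma A.1 (Concentration).** With probability at least $1-O(AB\iota)e^{-\iota}$, all of the following hold.

(i) Every entry has $\Pr(Z\ge0)\ge1/4$ and $\Pr(Z\le0)\ge1/4$, and no entry runs out of samples.

(ii) Every account satisfies $\sum_t\mathbb E_t\varphi(X_t)\le3\iota$.

(iii) For each $b$ and each value of $\sigma(b)$, the sum of $c_t(b)$ over the row rounds at that scale is at most $3\ell$. It is at least $\ell/3$ if the tally reached $\ell$.

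*Proof.* The claim about medians follows from the Dvoretzky–Kiefer–Wolfowitz inequality: with $k$ samples, the empirical distribution function is uniformly within $1/4$ of the true one except with probability $2e^{-k/8}$.

The reveal probabilities of an entry sum to at most $2n_{ab}(1+\log T)\le n_{ab}\iota$. By Lemma C.1, an entry that is not thin uses at most $3n_{ab}\iota=N_{ab}/2$ fresh samples. This proves (i).

For (iii), apply Lemma C.1 to the tally increments at each possible scale. Their sum is at most $\ell+1$.

For (ii), take an active row account $(a,\lambda)$ and an active column account $(b,j,\lambda')$, with wealths $W$ and $W'$. Let $\Sigma$ be the normalizing sum for the draw. Drawing the first and updating the second contributes $-\lambda W\lambda'W'\,\mathbb EG_{abj}/\Sigma$ to the expected change in total wealth. Drawing the second and updating the first contributes the opposite amount.

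So total wealth is a nonnegative martingale, and it starts below $e^\iota$. By Ville's maximal inequality, it stays below $e^{2\iota}$ except with probability $e^{-\iota}$.

For a single account,
$$\mathbb E_t(1+X_t)^{-1}=1-\mathbb E_t\varphi(X_t)\le e^{-\mathbb E_t\varphi(X_t)}.$$
Thus $W^{-1}\exp(\sum_t\mathbb E_t\varphi(X_t))$ is a supermartingale. It ends below $e^\iota$ except with probability $e^{-\iota}$. Combining the two bounds proves (ii). ∎

We work on this event from now on.

**Lemma A.2 (Pessimism).** If the test accepts and returns $\mu$, then $\sum_a\mu(a)Q_{ab}\ge u-\epsilon$ for every $b$.

*Proof.* Fix $b$. Let $\sigma$ be its final scale and put $\lambda=1/(16\sigma)$. Let $j$ maximize the final value of $x(a)m_{ab}/n_{ab}$ over $a$, and call this maximum $z$. The account $(b,j,\lambda)$ is active throughout. Since $\varphi(X)\ge X-2X^2$ for $|X|\le1/8$, Lemma A.1(ii) gives
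$$\sum_{\text{row rounds}}\mathbb E_t[G+2\lambda G^2]\ge-48\iota\sigma.\tag{6}$$

In a round with row $a$, write $\xi=\omega_tZ\ge-1/32$ and $q=n_{ab}/x_t(a)$. Then $G=g+I\sigma_t\varphi(\xi)$ and $q\sigma_t\mathbb E\xi=Q_{ab}-m_{ab}$. We also have
$$\varphi(\xi)=\xi-(1+\xi)\varphi(\xi)^2,\qquad \varphi(\xi)^2\ge\tfrac14\min(\xi^2,1),$$
and, since $\lambda\sigma_t\le1/16$,
$$2\lambda\mathbb E_tG^2\le4\lambda H^2+\tfrac14q\sigma_t\mathbb E\varphi(\xi)^2.$$
Together these give
$$\mathbb E_t[G+2\lambda G^2]\le Q_{ab}-u-\mathbf 1\{a=j\}\frac{\ell m_{ab}}{n_{ab}}-\frac{\sigma_tc_t(b)}8+4\lambda H^2 .$$
Substituting into (6),
$$\sum_{\text{row rounds}}(Q_{a_tb}-u)\ge\ell z+\frac18\sum_t\sigma_tc_t(b)-48\iota\sigma-\ell\bar NH-\frac{H\tau}4 .$$

There are three cases.

- The scale never doubled. Then $\sigma=H\tau$.
- The last doubling was caused by the tally. Then Lemma A.1(iii) gives $\frac18\sum_t\sigma_tc_t(b)\ge\ell\sigma/48\ge48\iota\sigma$.
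- The last doubling was caused by $\omega m>1/32$. Then $\ell z\ge\ell\sigma/64\ge48\iota\sigma$.

In each case the right side is at least $-C\iota H\tau$. There are at least $\tau^2/2$ row rounds, so the average is at least $-2C\iota H/\tau\ge-\epsilon$. ∎

**Lemma A.3 (Column budget).** For all $t$ and $b$, $\sum_an_{ab}\chi_{ab}(\omega_{ab,t})=O(\iota^2)$.

*Proof.* Rows with $x_t(a)<2\bar N$ contribute at most $4A\bar N^2/\tau^2\le1$ in total.

Any other row was played in at least $x_t(a)/3$ earlier rounds with counter at least $x_t(a)/2$. Scales never decrease, so in those rounds $\omega_{ab}\ge\omega_{ab,t}/2$. Each such round has expected tally increment at least $n_{ab}\chi_{ab}(\omega_{ab,t})/(4x_t(a))$. These rows therefore contribute at most $12\sum_{t'}c_{t'}(b)\le36\ell\iota$, by Lemma A.1(iii). ∎

**Lemma A.4 (Rejection yields a neighbor).** If the test rejects, there are distributions $K'_{ab}$ that satisfy Definition 2.2 for the counts $\lfloor N/L\rfloor$ and whose matrix of means of $Y$ has value at most $u+\epsilon$.

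*Proof.* All sums over $t$ are over column rounds, of which there are more than $T/2$. Let $(b_t,j_t)$ be the pair drawn, and let $y$ denote the final counters.

*Step 1: the inequality for one row.* Fix $a$ and put $\theta_b(\lambda)=\lambda y(b)/n_{ab}$. Call $\lambda$ *admissible* if $\theta_b(\lambda)m_{ab}\le1/32$ for all $b$. For admissible $\lambda\in\Lambda$, the account $(a,\lambda)$ is active throughout. Its return is
$$X_t=\lambda g_t+J,\qquad J=I\theta f_{\omega_t}(Z),\qquad \theta=\frac{\lambda y_t(b_t)}{n_{ab_t}}\le\theta_{b_t}(\lambda),$$
and $\Pr(I=1)=\lambda/\theta$.

Since $J\ge-1/31$,
$$\varphi(\lambda g+J)-\varphi(J)=\frac{\lambda g}{(1+J)(1+J+\lambda g)}\ge\lambda g-C\lambda H(|J|+\lambda H).$$
Also $\mathbb E_t|J|\le2\lambda H$ and $\varphi(\theta f_\omega(Z))=\theta f_{\omega+\theta}(Z)$. Hence
$$\mathbb E_t\varphi(X_t)\ge\lambda\big(g_t+\mathbb Ef_{\omega_t+\theta}(Z)\big)-C\lambda^2H^2.$$

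The map $\omega\mapsto f_\omega(z)$ is nonincreasing while $1+\omega z>0$. Lemma A.1(ii) therefore gives
$$\Phi(\lambda):=\sum_t\Big(g_t+\mathbb Ef_{\omega_t+\theta_{b_t}(\lambda)}(Z)\Big)\le\frac{3\iota}\lambda+CH\tau.\tag{7}$$
Here and below, $\mathbb E$ integrates only over a copy of $Z$ for the entry $(a,b_t)$.

*Step 2: absorbing the term $3\iota/\lambda$.* For admissible $\lambda$, write $\theta=\theta_{b_t}(\lambda)$ and define
$$\psi_t(\lambda)=\mathbb E\frac{\theta^2Z^2}{(1+(\omega_t+\theta)Z)(1+(\omega_t+2\theta)Z)},$$
$$\Gamma(\lambda)=\lambda\big(\Phi(\lambda)-\Phi(2\lambda)\big)=\sum_t\frac{n_{ab_t}}{y(b_t)}\psi_t(\lambda).$$
When $\omega_tZ<1$, the integrand of $\psi_t$ is at least $\min(\theta^2Z^2,1)/12$. Thus
$$\chi(\theta_{b_t}(\lambda))\le\chi(\omega_t)+12\psi_t(\lambda).\tag{8}$$

Let $\lambda_a$ be the smallest admissible $\lambda\in\Lambda$ with $\Gamma(\lambda)\ge3\iota$. If there is none, take the largest admissible element of $\Lambda$. Then
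$$\Gamma(\lambda_a/2)\le3\iota.\tag{9}$$
This holds by construction unless $\lambda_a=\min\Lambda$. In that case it follows from $\Gamma(\lambda)\le4\lambda HT$.

Again there are three cases.

- If $\Gamma(\lambda_a)\ge3\iota$, then (7) gives $\Phi(2\lambda_a)\le CH\tau$.
- If $\lambda_a=\max\Lambda$, then $\Phi(2\lambda_a)\le\Phi(\lambda_a)\le C\iota H\tau$.
- Otherwise $2\lambda_a\in\Lambda$ is not admissible. Some column $b(a)$ then has $y\,m/n>1/(64\lambda_a)$. This forces $y\ge2\bar N$, so that column was played at least $y/2$ times. Subtracting $\ell m/n$ in each of its rounds removes at least $\ell/(128\lambda_a)\ge3\iota/\lambda_a$.

Put
$$p_t=\frac{\ell}{n_{ab_t}}\big(\mathbf 1\{a=j_t\}+\mathbf 1\{b_t=b(a)\}\big),\qquad\omega'_t=\omega_t+\theta_{b_t}(2\lambda_a),$$
with the second indicator equal to zero in the first two cases. In all cases,
$$\sum_t\Big((1-p_t)m_{ab_t}+\mathbb Ef_{\omega'_t}(Z)-u\Big)\le C\iota H\tau.\tag{10}$$

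*Step 3: constructing the neighbor.* For an entry that is not thin, $p_t\le1/7$ and $\omega'_tm\le3/32$. Lemma C.2 gives a distribution $K_{t,a}$ under which $Y$ has mean at most $(1-p_t)m+\mathbb Ef_{\omega'_t}(Z)$. By (8) and $\chi(\omega+4\theta)\le2\chi(\omega)+32\chi(\theta)$,
$$D(K_{ab_t},K_{t,a})\le C\big(\chi(\omega_t)+\psi_t(\lambda_a/2)+p_t\big).$$

Let $T_b=y(b)-\bar N$ be the number of plays of $b$. If $T_b\ge\bar N$ and $(a,b)$ is not thin, let $K'_{ab}$ be the average of $K_{t,a}$ over those plays. Leave all other entries unchanged. By convexity, each changed entry satisfies
$$n_{ab}D(K_{ab},K'_{ab})\le\frac C{T_b}\sum_{t:b_t=b}\Big(n_{ab}\chi_{ab}(\omega_{ab,t})+\ell\,\mathbf 1\{a=j_t\}\Big)+\frac C{T_b}\sum_{t:b_t=b}\Big(n_{ab}\psi_t(\lambda_a/2)+\ell\,\mathbf 1\{b=b(a)\}\Big).$$

The first term has column sums $O(\iota^2)$, by Lemma A.3. The second has row sums $O(\iota)$, by (9) and $T_b\ge y(b)/2$. Since $N_{ab}=6\iota n_{ab}$, Definition 2.2 holds for $\lfloor N/L\rfloor$ with $L=C\iota^3$.

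Finally, let $\nu(b)$ be proportional to $T_b$. Columns with $T_b<\bar N$ account for at most $B\bar N\le\tau$ rounds, each affecting (10) by $O(H)$. So under $K'$, every row earns at most $u+C\iota H/\tau\le u+\epsilon$ against $\nu$. ∎

**Proof of Theorem 4.1.** There are $O(H^2S/\epsilon)$ tests. By the choice of $\iota$, Lemma A.1 holds for all of them with probability at least $1-\delta$.

Lemma A.2 and $Y\ge0$ give (1). They also show that the truncation in Step 4 of Algorithm 1 has no effect.

At each $(h,s)$, some distributions allowed by Definition 2.2 give a matrix of value at most $v+3\epsilon$. To see this, apply Lemma A.4 to the threshold following the largest accepted one, or to $u=0$ if none is accepted. If the last threshold is accepted, the true distributions suffice.

Assemble these distributions into $M'\in\mathcal N(M,\lfloor N/L\rfloor)$. The value of a matrix is monotone in its entries and commutes with adding constants. Backward induction therefore gives
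$$\underline V_1(s_1)\ge V^*(M')-3H\epsilon.$$
The symmetric run gives (2) and a neighbor $M''$ with $\overline V_1(s_1)\le V^*(M'')+3H\epsilon$. Since $6H\epsilon=\eta$, the bound on the width follows. Each round takes $O(AB\iota)$ operations. ∎

## B Proofs in Section 4.2

**Proof of Theorem 4.3.** Suppose all completions have the same value. With $k$ samples per covered entry, every neighbor of a completion is within total variation $\sqrt{2/k}$, entry by entry, of some completion. The spread is therefore $O(H^2/\sqrt k)$. Apply Theorem 4.1 with $\eta=\delta=1/n$.

Conversely, suppose $(M,\mathcal C)$ is solvable. All completions generate the same law of the data. So any finitely many of them share strategy pairs of arbitrarily small gap. The set of strategy pairs is compact and the gap is continuous, so one pair $(\mu,\nu)$ is an NE of every completion.

Suppose this pair visits an uncovered entry $e=(h,s,a,b)$ with positive probability in some completion. Take $h$ minimal, so that this probability is the same in all completions. Fix the other uncovered entries with mean reward $1/2$, and vary $K_e$.

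Let $Q$ be the action-value matrix of $(\mu,\nu)$ at $(h,s)$, and let $V$ be its value function at time $h+1$. Then $Q_{ab}$ sweeps the interval $[\min V,\,1+\max V]$. The other entries of $Q$ stay fixed in the interior of this interval. Since $(h,s)$ is reached, $(\mu_h(\cdot|s),\nu_h(\cdot|s))$ must be a saddle point of every such $Q$.

If $\mu_h(a|s)<1$, row $a$ must always tie with another row, which is impossible. Likewise $\nu_h(b|s)=1$. But then, since $AB\ge2$, some player has a profitable deviation at an endpoint of the interval. This contradiction shows that $(\mu,\nu)$ visits only covered entries. Hence $V^*=V^{\mu,\nu}$ is the same in all completions. ∎

**Proof of Theorem 4.4.** We use the subsampling idea of Li et al. (2024). Split off two groups of $\lfloor n/2\rfloor$ trajectories. Let $n'_e$ be the counts in the first group, and set $N_e=\max\{0,\lfloor n'_e/4-2\iota\rfloor\}$. By Lemma C.1, with probability at least $1-\delta$, the second group visits every $e$ at least $N_e$ times and $N_e\ge nd_e^\rho/16-4\iota$.

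Generate the second group from an independent i.i.d. sequence for each entry, and keep the first $N_e$ visits. On the event above, the retained data coincide with a dataset as in Section 2.2. Also $\lfloor N/L\rfloor\ge\tilde N:=\lfloor nd^\rho/(32L)\rfloor$. Theorem 4.1 gives the first claim.

For the second claim, let $M'\in\mathcal N(M,\tilde N)$. Let $\nu'$ be a deterministic best response to $\mu^*$ in $M'$, and put $\pi=(\mu^*,\nu')$. By Lemma C.3,
$$V^*(M)-V^*(M')\le V^\pi(M)-V^\pi(M')\le CH\Big(\sum_ed_e^\pi D(K_e,K'_e)\Big)^{1/2}.$$
Put $q=32C^*L/n$. We may assume $qS(A+B)\le1/2$, since otherwise the claim is trivial.

Entries with $d_e^\pi\le1/(S(A+B))$ satisfy $d_e^\pi\le q(\tilde N_e+1)$. At each $(h,s)$, the total cost is at most $A+B$ and $\pi$ visits at most $A$ entries. These entries therefore contribute at most $3qHS(A+B)$ to the sum.

The other entries have $\tilde N_e\ge1/(2qS(A+B))$, so $D(K_e,K'_e)\le2/\tilde N_e\le4qS(A+B)$. They contribute at most $4qHS(A+B)$. The bound on $V^*(M')-V^*(M)$ is symmetric. ∎

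**Proof of Proposition 4.5.** The mean matrix $Q$ has value $v=\frac14+\frac1{2A}$. Let $E$ be a matrix with entries at most $1/(8A)$ in absolute value, and let $(\mu,\nu)$ be an NE of $Q+E$.

We have $\min_b(\mu^\top Q)_b\ge v-1/(4A)$, so every $\mu(a)\ge1/(2A)$. All rows therefore tie, which implies that the coordinates of $\nu$ differ by at most $1/(2A)$. So $\nu$ has full support, all columns tie, and the same bound holds for $\mu$. In particular, no probability exceeds $3/(2A)$.

Playing the uniform strategy against $\mu$ and against $\nu$ shows that the value changes by $O(\|E\|_F/A)$. For a neighbor, $E_{ab}^2\le D(K_{ab},K'_{ab})\le2/N_0$ and $\|E\|_F^2\le2A/N_0$. Conversely, raising all means by $c/\sqrt{AN_0}$ gives a neighbor.

The spread is thus of order $(AN_0)^{-1/2}$. The same argument bounds it by $O(\sqrt{L/(AN_0)})$ for the counts $\lfloor N/(4L)\rfloor$. Theorem 3.2(a) with $\kappa=1/4$ gives the lower bound. Theorem 4.1 and the inclusion in Corollary 4.2 give the upper bound, also in expectation when $\delta\le\eta$.

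PNVI subtracts the bonus $g=4\sqrt{\log(A^2/\delta)/N_0}$ from half of the columns and $g/2$ from the rest. By Hoeffding's inequality, with probability at least $1-\delta$, every estimation error is at most a quarter of its bonus. The pessimistic matrix is then within $1/(8A)$ of $Q$, so all its columns tie under the output $\mu$.

Hence each true payoff $(\mu^\top Q)_b$ in the first half exceeds each one in the second by at least $\frac34g-\frac58g=\frac g8$. These payoffs average to $v$. So $\mathrm{Gap}\ge g/16\ge N_0^{-1/2}/4$. ∎

## C Auxiliary Lemmas

**Lemma C.1 (Multiplicative Chernoff bound).** Let $U_1,\dots,U_T\in[0,1]$ be adapted, with conditional means $\bar U_t$. With probability at least $1-2e^{-\iota}$,
$$\sum_tU_t\le2\sum_t\bar U_t+\iota,\qquad\sum_t\bar U_t\le2\sum_tU_t+2\iota .$$

*Proof.* On $[0,1]$ we have $e^U\le1+2U$ and $e^{-U}\le1-U/2$. So $\exp\sum_t(U_t-2\bar U_t)$ and $\exp\sum_t(\bar U_t/2-U_t)$ are supermartingales. Apply Markov's inequality. ∎

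**Lemma C.2 (Realizing a pessimistic mean).** Let $Y\ge0$ be a bounded function of the outcome, with $Y(o)=0$. Suppose that under $K$, the variable $Z=Y-m$ satisfies $\Pr(Z\ge0)\ge1/4$ and $\Pr(Z\le0)\ge1/4$. Let $\omega\ge0$ with $\omega m\le1/8$, let $0\le p\le1/7$, and put $\chi=\mathbb E\min(\omega^2Z^2,1)$. Then some distribution $K'$ satisfies
$$\mathbb E_{K'}Y\le(1-p)m+\mathbb Ef_\omega(Z),\qquad D(K,K')\le C(\chi+p).$$

*Proof.* The target mean is at least $\frac67m-\frac34\cdot\frac87m=0$. So if $\chi+p>10^{-3}$, we can take $K'=\delta_o$.

Otherwise, put $\bar\varphi=\mathbb E\varphi(\omega Z)$, so that $\bar\varphi^2\le\mathbb E\varphi(\omega Z)^2\le2\chi$. Let $E_-=\{Z\le0\}$ and $E_+=\{Z\ge0,\ \omega Z\le1\}$. Then $K(E_-)\ge1/4$ and $K(E_+)\ge1/4-\chi\ge1/5$. Writing $\bar\varphi_\pm$ for the positive and negative parts of $\bar\varphi$, define
$$K'=\Big(1-\varphi(\omega Z)+\bar\varphi_+\frac{\mathbf 1_{E_-}}{K(E_-)}-(\bar\varphi_-+p)\frac{\mathbf 1_{E_+}}{K(E_+)}\Big)K+p\,\delta_o .$$

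This measure has total mass one. It is nonnegative because on $E_+$ we have $1-\varphi(\omega Z)\ge1/2\ge5(|\bar\varphi|+p)$.

Since $Z(1-\varphi(\omega Z))=f_\omega(Z)$, and the two correction terms only lower the mean of $Z$, we get $\mathbb E_{K'}Z\le\mathbb Ef_\omega(Z)-pm$.

Finally, $D$ is subadditive over sums of measures, and $(\sqrt x-1)^2\le(x-1)^2$. Hence
$$D(K,K')\le p+3\big(2\chi+4\bar\varphi^2+5(|\bar\varphi|+p)^2\big)\le C(\chi+p).\qquad∎$$

The last lemma is a standard simulation inequality, proved here for completeness.

**Lemma C.3.** Let $\pi$ be a Markov strategy pair with visitation probabilities $d^\pi$ in $M$, and put $\mathcal D=\sum_ed_e^\pi D(K_e,K'_e)$. Then $|V^\pi(M)-V^\pi(M')|\le CH\sqrt{\mathcal D}$.

*Proof.* We may assume $\mathcal D\le1$. Let $V'$ be the value function of $\pi$ in $M'$, and put $Y=r+V'_{h+1}(s')$. By telescoping, the difference in values is at most
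$$\mathcal E=\sum_ed_e^\pi\,|K_e[Y]-K'_e[Y]|.$$
For densities $k,k'$ we have $k'-k=2\sqrt k(\sqrt{k'}-\sqrt k)+(\sqrt{k'}-\sqrt k)^2$. Integrating $Y-K_e[Y]$ against this identity gives
$$|K_e[Y]-K'_e[Y]|\le2\sqrt{\mathrm{Var}_{K_e}(Y)\,D(K_e,K'_e)}+H\,D(K_e,K'_e).$$

Along a trajectory in $M$, the variables $U_h=\sum_{t<h}r_t+V'_h(s_h)$ lie in $[0,H]$. Condition on the history up to $s_h$, and let $b_h=\mathbb E_hU_{h+1}-U_h$. Then $\sum_h\mathbb E|b_h|\le\mathcal E$ and
$$\mathrm{Var}_h(U_{h+1})\le\mathbb E_hU_{h+1}^2-U_h^2+2H|b_h|.$$
Summing over $h$ gives $\sum_ed_e^\pi\mathrm{Var}_{K_e}(Y)\le H^2+2H\mathcal E$. By Cauchy–Schwarz,
$$\mathcal E\le2\sqrt{(H^2+2H\mathcal E)\mathcal D}+H\mathcal D,$$
and so $\mathcal E\le CH\sqrt{\mathcal D}$. ∎
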